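# A Square-Root Law for Depth and Width in Weight-Tied Graph Polynomial Convolution Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph polynomial convolution network (GPCN) stacks $L$ linear residual layers of width $h$ that share one weight matrix. Nominally it applies a filter of order $L$. We show that, for $h\le L$, the largest order it can effectively use is $\Theta(\sqrt{hL})$. For arbitrary weights, the filter is within $\eta$ of a polynomial of degree $O(\sqrt{L(h+\log(1/\eta))})$, where the error is relative to the maximum of the filter on $[-1,1]$. This bounds the receptive field on every undirected graph, and it is sharp up to a constant factor until it reaches $L$. We also determine how well a GPCN can isolate each graph frequency. The answer is $\Theta(\sqrt{hL})$ at the ends of the spectrum, but only $\Theta(h)$ at a fixed interior frequency, however large the depth. As an application, we find the best achievable accuracy, up to constants in the signal-to-noise ratio, on regular two-class graphs of large girth with Gaussian features and an affine encoder. At intermediate homophily, depth cannot replace width. Untied weights remove all these restrictions already at width two.

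## 1 Introduction

Convolution by high powers of the normalized adjacency matrix is a standard tool for node classification on non-homophilous graphs (Abu-El-Haija et al., 2019; Chien et al., 2021). Wimalawarne and Suzuki (2022) obtain such powers from a residual network by removing its activations and giving all layers the same weight matrix. The resulting GPCN has order $L$, while its number of parameters does not depend on $L$.

Their work raises two questions. First, are the high orders really used? They argue that very high orders are redundant when the residual scale and the weight norm are below one. Nothing enforces this, and their selected scales are as large as 64. Second, what is lost by sharing the weights? They leave the model with a separate weight in each layer for future work.

Bounds in terms of weight norms cannot settle these questions, because the readout may cancel hidden channels of arbitrary size. In this paper we answer both with no assumption on the weights. Table 1 summarizes the answers.

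| | Shared weight, width $h\le L$ | Untied weights, width 2 |
|---|---|---|
| Effective order and receptive field | $\sqrt{hL}$ | $L$ |
| Selectivity at frequency $\pm1$ | $\sqrt{hL}$ | $L$ |
| Selectivity at a fixed interior frequency | $h$ | $L$ |

*Table 1: Largest values over all weights, up to constant factors. The quantities are defined in Section 3.2.*

Our main tool is a growth inequality for sums of $h$ powers of affine functions. It extends the Carne–Varopoulos bound from a single power to sums with arbitrary cancellation.

## 2 Review

Let $A$ be the adjacency matrix of an undirected graph, and let $\hat D$ be the degree matrix of $A+I$. The normalized adjacency matrix $\tilde A=\hat D^{-1/2}(A+I)\hat D^{-1/2}$ is symmetric, and its eigenvalues, called frequencies, lie in $[-1,1]$.

For a polynomial $p$ we write $\|p\|=\max_{[-1,1]}|p|$, using the operator norm if $p$ is matrix-valued. For $\epsilon\ge0$, the Bernstein ellipse is
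$$\mathcal E_\epsilon=\{\cos(\theta+i\epsilon):\theta\in\mathbb R\}=\{z:|z-1|+|z+1|=2\cosh\epsilon\}.$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\asymp$ is equality up to such constants.

### 2.1 Homophily and Frequency

The edge homophily $\mathcal H$ is the fraction of edges whose endpoints have the same label. Suppose that the graph is $D$-regular, the labels are $\pm1$, and each node has exactly $\mathcal HD$ neighbors in its own class. Then the label vector is an eigenvector of $\tilde A$ with frequency $(1+D(2\mathcal H-1))/(D+1)$. Strong homophily puts the class signal near the end of the spectrum. Intermediate homophily puts it in the interior.

### 2.2 Graph Convolution Models

Let $X$ be the output of a node-wise encoder. A GPCN computes its scores $Y$ by
$$X_0=XU,\qquad X_{l+1}=X_l+\tilde AX_lW,\qquad Y=X_LV, \tag{1}$$
where $W\in\mathbb R^{h\times h}$. The residual scale is absorbed into $W$, and $U$ may be the identity. Thus $Y=\sum_k\tilde A^kXP_k$, where
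$$\mathbf P(t)=\sum_kP_kt^k=U(I+tW)^LV$$
is the *filter* of the model. Since $\tilde A$ is symmetric, $\|Y\|_F\le\|\mathbf P\|\|X\|_F$ on every graph. With one input and one output, we write the filter as $p$.

The expansion of (1) has coefficients $\binom Lk$. The closed formula printed by Wimalawarne and Suzuki has $L$ in their place for $0<k<L$, which agrees with (1) only for $L\le3$. We study the recursion, and cover the printed formula in Corollary 1.

GPRGNN (Chien et al., 2021) and the adaptive variant AGPCN learn a separate coefficient for each order. They can represent every scalar filter of degree $L$.

## 3 Filters of Weight-Tied Models

### 3.1 Sums of Powers

Let $\mathcal P_{L,h}$ be the closure of the set of polynomials $\ell_1^L+\dots+\ell_h^L$, where the $\ell_j$ are complex affine functions. In classical terms, these are the binary forms of border Waring rank at most $h$. We use three facts.

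**(F1)** If $M_0,M_1$ are commuting $h\times h$ matrices, then $u^\top(M_0+tM_1)^Lv\in\mathcal P_{L,h}$.

Indeed, after adding a small multiple of $I$ we may assume that $M_0$ is invertible. The filter is then $u^\top M_0^L(I+tW)^Lv$ with $W=M_0^{-1}M_1$, and $W$ is a limit of diagonalizable matrices. Our upper bounds therefore also cover SGC (Wu et al., 2019) and the diffusion layer $X\mapsto X+(\tilde A-I)XW$.

**(F2)** Let $p\in\mathcal P_{L,h}$, and let $P(x,y)=(x+y)^Lp\big(\frac{x-y}{x+y}\big)$ be its homogeneous form. If $x(t)$ and $y(t)$ are complex affine functions, then $P(x(t),y(t))\in\mathcal P_{L,h}$.

This is clear for each power. In particular, the class is invariant under affine changes of variable.

**(F3)** If $h\le L+1$ and $\deg q<h$, then $(1+wt)^{L-h+1}q(t)$ is a GPCN filter of width $h$. The weights are real if $w$ and $q$ are real.

To see this, let $W$ be the Jordan block with eigenvalue $w$. The first row of $(I+tW)^L$ has entries $\binom Lkt^k(1+wt)^{L-k}$ for $k<h$, and these span the required space.

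### 3.2 Effective Order and Selectivity

The *effective order* of a nonzero filter is
$$r_\eta(\mathbf P)=\min\{\deg\mathbf Q:\ \|\mathbf P-\mathbf Q\|\le\eta\|\mathbf P\|\}.$$
For scalar $p$, this is also the effective receptive field. It equals the least $r$ such that, on every graph, $p(\tilde A)$ is within $\eta\|p\|$ in operator norm of a matrix supported on pairs of nodes at distance at most $r$ (Appendix B.5).

The *selectivity* of $p$ at the frequency $\cos\theta_0$ is
$$\Sigma(p,\theta_0)=\frac{|p(\cos\theta_0)|^2}{\int_0^\pi|p(\cos\theta)|^2\,d\theta}.$$
It measures how strongly the filter favors one frequency over noise spread across the spectrum.

## 4 Theoretical Analysis

We begin with the growth inequality.

**Theorem 1.** *There is an absolute constant $K$ such that, for all $h,L\ge1$, $p\in\mathcal P_{L,h}$ and $\epsilon\ge0$,*
$$\max_{\mathcal E_\epsilon}|p|\ \le\ e^{K\sqrt{hL}\,\epsilon}\,(\cosh\epsilon)^L\,\|p\|.$$

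A single power grows by at most $(\cosh\epsilon)^L$, whereas a general polynomial of degree $L$ can grow like $e^{L\epsilon}$. The theorem says that cancellation among $h$ powers is worth at most $K\sqrt{hL}$ further degrees.

**Theorem 2.** *(a) Let $\mathbf P$ be the filter of a GPCN of depth $L$ and width $h$, with arbitrary weights and any numbers of inputs and outputs. For each integer $r\ge K\sqrt{hL}$, there is a filter $\mathbf Q$ of degree at most $r$ with*
$$\|\mathbf P-\mathbf Q\|\le3\exp\Big(-\frac{(r-K\sqrt{hL})^2}{2L}\Big)\|\mathbf P\|. \tag{2}$$

*(b) There is an absolute $\eta_0>0$ such that, for all $h,L\ge1$ and $0<\eta\le\eta_0$,*
$$\max_{\mathbf P}\,r_\eta(\mathbf P)\asymp\min\Big\{L,\ \sqrt{L\big(h+\log(1/\eta)\big)}\Big\},$$
*where the maximum is over these filters. Real scalar filters attain the lower bound.*

Consequently, on any undirected graph, an input perturbation of Frobenius norm one that is supported more than $r$ hops from a node set changes the scores on that set by at most the right side of (2). To reach distance $r$, a GPCN needs $hL\ge cr^2$. By (F2), the interval $[-1,1]$ in the norm can be replaced by any interval containing the spectrum.

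**Theorem 3.** *For $1\le h\le L$ and $\theta_0\in[0,\pi]$, the nonzero real scalar GPCN filters of depth $L$ and width $h$ satisfy*
$$\sup_p\Sigma(p,\theta_0)\asymp\min\Big\{\frac h{\sin\theta_0},\ \sqrt{hL}\Big\}.$$

At the ends of the spectrum, depth and width enter only through their product. At a fixed interior frequency, depth beyond the width improves selectivity by at most a constant factor.

A weaker form of Theorem 2(a) holds when the input is injected at every layer, as in APPNP (Klicpera et al., 2019).

**Corollary 1.** *Let $M(t)=M_0+tM_1$ with commuting $h\times h$ matrices, and let*
$$p(t)=a+u^\top M(t)^Lv+\tilde u^\top\sum_{k<L}M(t)^kv$$
*be nonzero. For $0<\eta\le1/2$, we have $r_\eta(p)\le C\sqrt{L\big(h^2+h\log L+\log(1/\eta)\big)}$.*

Theorem 1 also has consequences outside graph learning. Cauchy's estimate with $\epsilon=(hL)^{-1/2}$ gives a Bernstein–Markov inequality on $\mathcal P_{L,h}$:
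$$|p'(t)|\le C\min\Big\{\sqrt{\frac{hL}{1-t^2}},\ hL\Big\}\|p\|,\qquad -1\le t\le1. \tag{3}$$
Next, run gradient descent for $L$ steps from one starting point with each of $h$ constant step sizes, and form a fixed affine combination of the results. The error polynomial lies in $\mathcal P_{L,h}$ and equals one at zero. Over quadratics with Hessian spectrum in $[1,\kappa]$, its worst error factor is therefore at least $\big(\frac{\kappa-1}{\kappa+1}\big)^L\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{K\sqrt{hL}}$.

The proofs are in Appendix B and have three steps.

1. Averaging a filter over random dilations turns it, up to an exponentially small error, into an exponential sum with $h$ terms.
2. Such a sum cannot have a sharp interior peak. The averaging fixes the center of dilation, so the filter cannot have one either.
3. By (F2), peaks are also excluded along circular arcs joining $-1$ to $1$ in the complex plane. This gives a maximum principle that controls the filter on $\mathcal E_\epsilon$.

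## 5 Related Methods

The fact that $t^L$ is close to a polynomial of degree $\sqrt{L\log(1/\eta)}$ goes back to Newman and Rivlin (1976). The same expansion underlies the random walk bound of Carne (1985), which sharpened work of Varopoulos. That argument applies to a GPCN if all the numbers $|u^\top(I+W)^j(I-W)^{L-j}v|$ are at most $B\|p\|$, and it gives order $\sqrt{L\log(B/\eta)}$. However, $B$ cannot be bounded in terms of the width: for $t^{L-2}(1-t^2)\in\mathcal P_{L,3}$ it is of order $L$.

Luo et al. (2016) derive a $\sqrt L$ receptive field for convolutional networks under assumptions on the weights. The over-squashing bounds of Di Giovanni et al. (2023a) depend on the size of the weights. The depth–width lower bounds of Loukas (2020) count communicated bits. Theorem 2 allows weights of any size and precision, and it is two-sided.

Di Giovanni et al. (2023b) show that a fixed, shared, symmetric weight drives the features toward an end of the spectrum as depth grows. Theorem 3 quantifies this preference at every finite depth. It allows non-symmetric weights that depend on the depth, and any linear readout. Recent work on generalization of spectral networks (Martirosyan et al., 2026) and on the value of depth in block models (Baranwal, 2026) concerns different questions from the cost of weight sharing.

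Borwein and Erdélyi (1994) prove an inequality of the same shape as (3) for real polynomials with fewer than $h$ zeros in the open unit disc. It does not apply here, since a member of $\mathcal P_{L,1}$ can have all its zeros there. We use two known inequalities for exponential sums, based on Turán (1984) and on Borwein and Erdélyi (2006), and include their short proofs. Our dilation average is the Gamma operator of Lupaş and Müller (1967). To our knowledge, its use for sums of powers and the resulting maximum principle are new.

## 6 Node Classification

Consider a $D$-regular graph with $D\ge3$ and girth greater than $2L$. The labels are $y_v=\pm1$, and each node has exactly $\mathcal HD$ neighbors in its own class, with $\mathcal H<1$. Covers of large girth provide such graphs for every $L$. The features $x_v\sim\mathcal N(\sqrt s\,y_v,1)$ are independent. Put
$$\lambda=\frac{D(2\mathcal H-1)}{2\sqrt{D-1}}.$$

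**Theorem 4.** *Allow any affine encoder, any shared weight in (1), and any measurable readout of a node's final hidden vector. The supremum of the expected accuracy is $\Phi(\sqrt{sG})$, where $\Phi$ is the standard normal distribution function and $G$ does not depend on $s$. With constants depending only on $D$ and $\mathcal H$:*

*(a) If $|\lambda|<1$, then $G\asymp\min\{h,L\}$. With untied weights and width two, $G\asymp L$.*

*(b) If $|\lambda|>1$, then $G\ge\big(\frac{1+|\lambda|}2\big)^{2L}$ already at width one.*

For $D\le6$, case (a) includes every admissible $\mathcal H$ strictly between 0 and 1. To reach 90% accuracy with weak features in case (a), a GPCN needs width of order $1/s$, whatever its depth. In case (b), width one and depth $O(\log(1/s))$ suffice.

A second-moment bound holds for any square-integrable encoder, such as an MLP, followed by a linear readout. The squared half-gap between the class means of the score is at most $(e^{4s}-1)G/4$ times its average within-class variance.

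## 7 Conclusions and Future Research

We determined the effective order and the selectivity of weight-tied linear residual graph convolution, up to absolute constants. Orders far above $\sqrt{hL}$ are redundant for every choice of weights. Weight sharing costs most at interior frequencies, where the class signal lies at intermediate homophily. This gives a structural reason to use adaptive coefficients or untied weights on such graphs.

The best constant $K$ remains open, as does the sharp dependence on $h$ in Corollary 1. It would also be useful to treat models made of a few separately tied blocks.

## 8 Societal Impacts and Limitations

This work is theoretical and uses no personal data. It covers linear residual layers on undirected graphs, and it concerns what a model can represent rather than what training finds. The bounds restrict a model only when its depth exceeds a constant multiple of its width. They therefore do not restrict the wide, shallow configurations in the experiments of Wimalawarne and Suzuki. We have not optimized the constants.

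## Appendix A: The Untied Model

With separate weights, the filter is $u^\top\prod_{l=1}^L(I+tW_l)\,v$. At width two, this represents every real polynomial $p$ with $\deg p\le L$ and $p(0)\ne0$.

To see this, write $p(t)=p(0)\prod_l(1+w_lt)$. For real $w_l$, take $W_l=w_lI$. For a conjugate pair $w,\bar w$, take the two real $2\times2$ matrices that represent multiplication by $w$ and by $\bar w$. The product of the layers is $p(t)I/p(0)$.

These polynomials are dense among all real polynomials of degree at most $L$. A small perturbation of the Chebyshev polynomial $T_L$ has effective order $L$. Expansion in cosines shows that the best selectivity is of order $L$ at every frequency. This gives the last column of Table 1.

## Appendix B: Proofs of the Theoretical Results

We use the classical estimates for a polynomial of degree at most $L$:
$$\max_{\mathcal E_\epsilon}|p|\le e^{L\epsilon}\|p\|,\qquad \|p\|\le(L+1)\|p\|_{L^2[-1,1]}. \tag{4}$$
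The first implies $|p(z)|\le3^L\|p\|$ for $|z|\le1$, and $|p(t)|\le|2t|^L\|p\|$ for real $|t|\ge1$.

We also use the following bounds, obtained by comparison with $(1+\zeta)^n$ and $(1-\zeta)^{-n}$.

**(F4)** Let $R(\zeta)=\prod_{j=1}^n(1-\omega_j\zeta)$ with all $|\omega_j|\le1$. The coefficients of $R$ have absolute sum at most $2^n$. The Taylor coefficients of $1/R$ up to degree $k$ have absolute sum at most $2^{n+k}$.

### B.1 Exponential Sums

An *exponential sum of order at most $h$* is a solution of a nontrivial homogeneous linear differential equation of order at most $h$ with constant complex coefficients.

**Lemma 1.** *For such a function $g$ and any $\delta>0$,*
$$\text{(a)}\quad|g(0)|^2\le\frac h\delta\int_{-\delta}^{\delta}|g|^2,\qquad\qquad\text{(b)}\quad|g(0)|\le3\cdot64^h\max_{\delta/8\le|x|\le\delta}|g(x)|.$$

*Proof.* (a) Take a basis $e_j$ of the solution space that is orthonormal in $L^2[0,\delta]$. Since $\int_0^\delta\sum_j|e_j|^2\le h$, some $x_0\in[0,\delta]$ satisfies $\sum_j|e_j(x_0)|^2\le h/\delta$. Expand the solution $g(\cdot-x_0)$ in this basis and apply Cauchy–Schwarz at $x_0$.

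(b) Split the characteristic roots $\omega$, counted with multiplicity, into two groups. Use the step $\tau=\delta/(8h)$ for those with $\operatorname{Re}\omega\ge0$, and $\tau=-\delta/(2h)$ for the rest. In both groups $|e^{-\omega\tau}|\le1$.

For each group, let $R(\zeta)=\prod(1-e^{-\omega\tau}\zeta)$, and let $S$ be the Taylor polynomial of $1/R$ of degree $h-1$. Then $1-RS$ contains only the powers $\zeta^h,\dots,\zeta^{2h-1}$. By (F4), its coefficients have absolute sum at most $8^h$.

Substitute translation by $\tau$ for $\zeta$ in $1-RS$. This gives operators $T_+$ and $T_-$, which combine translations in $[\delta/8,\delta/4]$ and in $[-\delta,-\delta/2]$ respectively. Since $(1-T_+)(1-T_-)g=0$,
$$g=T_+g+T_-g-T_+T_-g.$$
Every translation on the right has absolute value in $[\delta/8,\delta]$. Evaluating at zero proves (b). ∎

### B.2 From Sums of Powers to Exponential Sums

Let $\Gamma$ have density $x^Le^{-x}/L!$ on $(0,\infty)$, and put $Z=L/\Gamma$. Then
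$$\mathbb EZ^k=\frac{L^k(L-k)!}{L!},\qquad0\le k\le L. \tag{5}$$

**Lemma 2.** *There is an absolute $\delta\in(0,1/2]$ with the following property. If $1\le h\le L/2$ and $p\in\mathcal P_{L,h}$, then some exponential sum $g$ of order at most $h$ satisfies*
$$\Big|g(x)-\mathbb E\big[p(xZ)\mathbf 1_{\{|xZ|\le1\}}\big]\Big|\le e^{-L}\|p\|\qquad\text{for }-\delta\le x\le\delta.$$

*Proof.* By scaling and density, it suffices to obtain the error $e^{-L}/2$ when $\|p\|=1$ and $p(t)=\sum_{j=1}^hc_j(1+w_jt)^L$. Write
$$p(t)=\sum_{k=0}^L\binom Lkm_kt^k,\qquad m_k=\sum_jc_jw_j^k.$$
Cauchy's estimate gives $|m_k|\le3^L$ for $k\le L$. By (5),
$$\mathbb E\,p(xZ)=\sum_{k=0}^Lm_k\frac{(Lx)^k}{k!}. \tag{6}$$
This is a Taylor polynomial of $\sum_jc_je^{w_jLx}$. It need not approximate that sum when some $w_j$ are large, so we first remove the large roots.

Let $\rho=(96e^3)^2$, $\omega_j=w_j/\rho$, and $a_k=m_k\rho^{-k}$. Let $n$ be the number of $j$ with $|\omega_j|\le1$, and define
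$$R(\zeta)=\prod_{|\omega_j|\le1}(1-\omega_j\zeta),\qquad\sum_{k\ge0}b_k\zeta^k=R(\zeta)\sum_{k\ge0}a_k\zeta^k.$$
For $k\ge n$, the sequence $b_k$ is a linear combination of the sequences $\omega_j^k$ with $|\omega_j|>1$.

The last $h-n$ of the terms $b_n,\dots,b_L$ involve only those $a_i$ with $L/2<i\le L$. These terms are therefore at most $2^n3^L\rho^{-L/2}$ in modulus. Read backward from $L$, the sequence has a generating function with denominator $\prod_{|\omega_j|>1}(1-\zeta/\omega_j)$. Its numerator has degree below $h-n$ and is determined by those last terms. Both parts of (F4) give
$$|b_k|\le2^{h-n+L}\cdot2^{h-n}\cdot2^n3^L\rho^{-L/2}\le24^L\rho^{-L/2},\qquad n\le k\le L.$$

Now define $a'_k$ by
$$\sum_{k\ge0}a'_k\zeta^k=\frac1{R(\zeta)}\sum_{k<n}b_k\zeta^k.$$
By (F4) again,
$$|a_k-a'_k|\le96^L\rho^{-L/2}=e^{-3L}\quad(k\le L),\qquad|a'_k|\le2^n3^L2^{n+k}\le12^k\quad(k>L).$$
The sequence $a'_k$ satisfies a linear recurrence of order $n$. Hence
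$$g(x)=\sum_{k\ge0}a'_k\frac{(\rho Lx)^k}{k!}$$
is an exponential sum of order at most $h$.

For $|x|\le\delta\le1/\rho$, the difference between $g(x)$ and (6) is at most
$$e^{-2L}+\sum_{k>L}(12e\rho\delta)^k.$$
The event $|xZ|>1$ contributes at most $\mathbb E|2xZ|^L\le(2e\delta)^L$ to (6). Since $L\ge2$, the total error is at most $e^{-L}/2$ for a small absolute $\delta$. ∎

### B.3 Filters Have No Sharp Interior Peaks

**Lemma 3.** *For all $h,L\ge1$ and $p\in\mathcal P_{L,h}$, we have $|p(0)|^2\le C\min\{h,L\}\int_{-1}^1|p|^2$.*

*Proof.* A polynomial of degree $L$ is an exponential sum of order at most $L+1$. Lemma 1(a) therefore settles the case $h>L/2$.

Otherwise, take $g$ from Lemma 2. Then $|p(0)-g(0)|\le e^{-L}\|p\|$. Minkowski's inequality gives
$$\|g\|_{L^2[-\delta,\delta]}\le\mathbb E[Z^{-1/2}]\,\|p\|_{L^2[-1,1]}+e^{-L}\|p\|.$$
Here $\mathbb EZ^{-1/2}\le\sqrt2$, and $e^{-L}\|p\|\le\|p\|_{L^2[-1,1]}$ by (4). Apply Lemma 1(a) to $g$. ∎

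**Lemma 4.** *There are absolute constants $0<c_1\le1/2$ and $C_1\ge1$ with the following property. Let $h\le L/2$, $p\in\mathcal P_{L,h}$, $|p(0)|=1$, $b\in[-1,1]$, and $0\le\Lambda\le c_1L$. If*
$$|p(t)|\le\exp\big(\Lambda(bt-t^2/16)\big)\qquad\text{for }-1\le t\le1,$$
*then $\Lambda\le C_1h$.*

*Proof.* Chernoff's bound gives $\mathbb P(|\Gamma/L-1|\ge r)\le Ce^{-cLr^2}$ for $0\le r\le1/2$. Let $\Omega$ be the event $|\Gamma/L-1|\le1/2$. On $\Omega$ we have $2/3\le Z\le2$ and $|Z-1|\le2|\Gamma/L-1|$. It follows that, for all real $\beta$,
$$\mathbb E\big[e^{\beta(Z-1)}\mathbf 1_\Omega\big]\le Ce^{C\beta^2/L}.$$

Take $g$ from Lemma 2, and note that $\|p\|\le e^\Lambda$. Splitting the expectation according to $\Omega$, and taking $\beta=\Lambda bx$, we obtain
$$|g(x)|e^{-\Lambda bx}\le C\exp\Big(\frac{C\Lambda^2x^2}L-\frac{\Lambda x^2}{36}\Big)+Ce^{2\Lambda-cL}\qquad(|x|\le\delta).$$
If $c_1$ is small enough, the right side is at most $Ce^{-c\Lambda}$ for $\delta/8\le|x|\le\delta$.

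On the other hand, $|g(0)|\ge1-e^{\Lambda-L}\ge1/2$. The function $g(x)e^{-\Lambda bx}$ is again an exponential sum of order at most $h$. Lemma 1(b) gives $1/2\le C\,64^he^{-c\Lambda}$, which proves the claim. ∎

### B.4 Proof of Theorem 1

Normalize $\|p\|=1$, and put $k=\sqrt{hL}$ and $\Psi(\epsilon)=\log\max_{\mathcal E_\epsilon}|p|$. Then $\Psi(0)=0$. The function $\Psi$ is nondecreasing by the maximum principle. It is convex by Hadamard's three-circles theorem, applied to $p((\zeta+\zeta^{-1})/2)$.

If $h/L$ exceeds a fixed constant, the theorem follows from (4). We may therefore assume
$$h\le L/2,\qquad k\le c_1L,\qquad C_1\sqrt{h/L}\le1/2.$$
Define $\epsilon_0$ by $\tanh\epsilon_0=C_1\sqrt{h/L}$. Then $L\epsilon_0\le2C_1k$.

**Homogeneous coordinates.** Let $P$ be as in (F2). On the compact set $\mathcal S=\{(x,y)\in\mathbb C^2:|x|+|y|=1\}$, define
$$\xi(x,y)=\sqrt{1-|x+y|^2}.$$
The point $z=(x-y)/(x+y)$ satisfies $|z-1|+|z+1|=2/|x+y|$. Hence the level set $\xi=\tanh\epsilon$ maps onto $\mathcal E_\epsilon$, and
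$$\max_{\xi=\tanh\epsilon}\log|P|=\Psi(\epsilon)-L\log\cosh\epsilon. \tag{7}$$

**A maximum principle.** Let $(x_0,y_0)$ maximize $|P|e^{-k\xi}$ on $\mathcal S$, and let $\xi_0=\xi(x_0,y_0)$. We claim that $\xi_0\le\tanh\epsilon_0$.

Assume $\xi_0>0$, so that $x_0y_0\ne0$. Let $\alpha,\beta$ be the arguments of $x_0,y_0$. The straight segment
$$\Big(\frac{1+\tau}2e^{i\alpha},\ \frac{1-\tau}2e^{i\beta}\Big),\qquad-1\le\tau\le1,$$
lies in $\mathcal S$ and passes through $(x_0,y_0)$ at some $\tau_0\in(-1,1)$. On this segment,
$$\xi=\sqrt{1-\tau^2}\,\Big|\sin\frac{\alpha-\beta}2\Big|.$$

Substitute $\tau=\tau_0+(1-|\tau_0|)t$ with $|t|\le1$. Then $\xi/\xi_0=\sqrt{a_+a_-}$, where $a_\pm=(1\pm\tau)/(1\pm\tau_0)$. Both $a_\pm$ lie in $[0,2]$, and $|a_+-a_-|\ge|t|$. Their mean is $1+bt$ for a constant $b$ with $|b|\le1/2$. Thus
$$\frac\xi{\xi_0}=\frac{a_++a_-}2-\frac{(a_+-a_-)^2}{2(\sqrt{a_+}+\sqrt{a_-})^2}\le1+bt-\frac{t^2}{16}.$$

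Let $q(t)$ be the restriction of $P/P(x_0,y_0)$ to the segment. By (F2), $q\in\mathcal P_{L,h}$. We have $q(0)=1$, and maximality gives
$$|q(t)|\le e^{k(\xi-\xi_0)}\le\exp\big(k\xi_0(bt-t^2/16)\big).$$
Lemma 4 applies with $\Lambda=k\xi_0\le c_1L$. It yields $\xi_0\le C_1h/k=\tanh\epsilon_0$, as claimed.

**Conclusion by convexity.** By the claim and (7), the maximum of $\log|P|-k\xi$ is at most $\Psi(\epsilon_0)$. Applying (7) again, we obtain, for every $\epsilon\ge0$,
$$\Psi(\epsilon)\le\Psi(\epsilon_0)+k\epsilon+L\log\cosh\epsilon. \tag{8}$$
Convexity gives $2\Psi(\epsilon_0)\le\Psi(2\epsilon_0)$. Take $\epsilon=2\epsilon_0$ in (8) and use $\log\cosh\epsilon\le\epsilon^2/2$. This yields
$$\Psi(\epsilon_0)\le2k\epsilon_0+2L\epsilon_0^2\le(2+4C_1)k\epsilon_0.$$
For $\epsilon\ge\epsilon_0$, substitution into (8) proves the theorem. For $\epsilon\le\epsilon_0$, use $\Psi(\epsilon)\le(\epsilon/\epsilon_0)\Psi(\epsilon_0)$. ∎

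### B.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2(a).* We use Akhiezer's theorem on periodic functions analytic in a strip, in its kernel form (Akhiezer, 1956). For $\epsilon>0$, the kernel
$$\mathcal K(\theta)=\sum_{n\in\mathbb Z}\frac{e^{in\theta}}{\cosh n\epsilon}$$
is within $\frac8\pi e^{-(r+1)\epsilon}$, in $L^1(d\theta/2\pi)$, of a real cosine polynomial $T$ of degree at most $r$.

Let $f(\theta)=\mathbf P(\cos\theta)$ and $F(\theta)=\frac12\big(f(\theta+i\epsilon)+f(\theta-i\epsilon)\big)$. Then $f=\mathcal K*F$, and $T*F=\mathbf Q(\cos\theta)$ for a real matrix polynomial $\mathbf Q$ of degree at most $r$.

By (F1), Theorem 1 applies to $u^*\mathbf Pv$ for all complex unit vectors $u,v$. It therefore bounds the operator norm of $F$, and
$$\|\mathbf P-\mathbf Q\|\le3\exp\big(-r\epsilon+K\sqrt{hL}\,\epsilon+L\epsilon^2/2\big)\|\mathbf P\|.$$
Take $\epsilon=(r-K\sqrt{hL})/L$. If this is zero, take $\mathbf Q=0$. ∎

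*Proof of Theorem 3.* **Upper bounds.** Let $t_0=\cos\theta_0$, and suppose that $\Delta=1-|t_0|>0$. On $[t_0-\Delta,t_0+\Delta]$ we have $|dt|=\sin\theta\,|d\theta|\le2\sqrt\Delta\,|d\theta|$. Lemma 3, rescaled to this interval, gives
$$\Sigma(p,\theta_0)\le\frac{Ch}{\sqrt\Delta}\le\frac{Ch}{\sin\theta_0}.$$
By (3), $|p(\cos\theta)|\ge\|p\|/2$ on an interval of length $c/\sqrt{hL}$. This gives $\Sigma(p,\theta_0)\le C\sqrt{hL}$ for every $\theta_0$.

**Lower bound.** By the symmetry $t\mapsto-t$, assume $\theta_0\le\pi/2$. Use the variable $x=(1-t)/2=\sin^2(\theta/2)$, with value $x_0$ at $\theta_0$. Put
$$m=\lceil h/2\rceil,\qquad n=L-m+1,\qquad a=\max\Big\{x_0,\frac m{2n}\Big\}.$$
Then $m/\sqrt a\asymp\min\{h/\sin\theta_0,\sqrt{hL}\}$. It suffices to construct a filter with
$$p(\cos\theta_0)\ge\frac12,\qquad\|p\|\le C,\qquad\int_0^\pi p(\cos\theta)^2\,d\theta\le\frac{C\sqrt a}m. \tag{9}$$

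For $b\ge a$, write $x=b\sin^2(\phi/2)$, and let $\phi_0$ correspond to $x_0$. Define a polynomial of degree below $m$ by
$$q(x)=\frac{\sum_{j=0}^{m-1}\cos j\phi_0\cos j\phi}{\sum_{j=0}^{m-1}\cos^2j\phi_0}.$$
The denominator is at least $cm$, because $\cos^2\alpha+\cos^22\alpha\ge1/4$ for every $\alpha$. Hence $q(x_0)=1$, $|q|\le C$ on $[0,b]$, and $\int_0^\pi q^2\,d\phi\le C/m$. By (4), $|q(x)|\le C(4x/b)^m$ for $x\ge b$.

If $a\ge1/256$, take $b=1$ and $p=q$. This is a GPCN filter by (F3) with $w=0$, and it satisfies (9).

Otherwise, take $b=128a<1/2$ and $\kappa=m/(2na)\le1$. Let $p=\chi q$, where
$$\chi(x)=\sum_{j=0}^{m-1}\binom nj(\kappa x)^j(1-\kappa x)^{n-j}.$$
Then $p$ is $(1-\kappa x)^{L-2m+2}$ times a polynomial of degree at most $2m-2$. The factor $1-\kappa x$ is nonzero at $t=0$, so (F3) realizes $p$ at width $2m-1\le h$.

The value $\chi(x)$ is the probability that a binomial variable with mean $mx/(2a)$ is below $m$. Markov's inequality gives $\chi(x_0)\ge1/2$. For $b\le x\le1$, Chernoff's bound gives $\chi(x)\le e^{-8mx/b}$, and hence $p^2\le Ce^{-m}e^{-x/b}$.

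Since $x\ge\theta^2/\pi^2$, the range $x\ge b$ contributes at most $Ce^{-m}\sqrt b$ to the integral in (9). On $[0,b]$ we have $d\theta\le\sqrt{2b}\,d\phi$, so this range contributes at most $C\sqrt b/m$. This proves (9). ∎

*Proof of Theorem 2(b).* The upper bound follows from part (a) and $\deg\mathbf P\le L$.

For the lower bound, first take the width-one filter $p(t)=((1+t)/2)^L$, and let $r=r_\eta(p)$. For small $\eta_0$ we have $r\ge1$. Also $p(\cos\theta)=\mathbb E\cos(S\theta)$, where $S=\mathrm{Bin}(2L,1/2)-L$.

The de la Vallée Poussin mean has norm at most 3 and fixes frequencies up to $r$. Its multipliers lie in $[0,1]$ and vanish from $2r$ on. It therefore approximates $p(\cos\theta)$ within $4\eta$. Evaluating at $\theta=0$ gives $\mathbb P(|S|\ge2r)\le4\eta$. For $2r\le L$, the standard binomial lower bound is $\mathbb P(|S|\ge2r)\ge ce^{-Cr^2/L}$. Thus
$$r\ge c\min\big\{L,\sqrt{L\log(1/\eta)}\big\}.$$

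Next, replace $h$ by $\min\{h,L\}$ and take the filter in (9) with $\theta_0=0$. For small $\eta_0$, an approximant $q$ of degree $r=r_\eta(p)$ satisfies $\|p-q\|\le1/8$. Bernstein's inequality for trigonometric polynomials gives $q(\cos\theta)\ge1/4$ on $[0,c/(r+1)]$. Hence $p(\cos\theta)\ge1/8$ there, and (9) forces $r+1\ge c\sqrt{hL}$. The two examples together prove the lower bound. ∎

*Effective order equals receptive field.* If $\deg q\le r$, then $q(\tilde A)$ is supported on pairs at distance at most $r$. This gives one direction.

Conversely, suppose that an $r$-hop approximation to $p(\tilde A)$ exists on every graph. Take a cycle of length $N>2r$, replace each node by $m$ copies, and join adjacent groups completely. The vectors that are constant on groups form an invariant subspace of $\tilde A$. Compress the approximation to this subspace, and average it over the symmetries of the cycle.

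The result is a symmetric circulant of bandwidth $r$. Its symbol is $q(\cos\omega)$ with $\deg q\le r$, and
$$\Big|p\Big(\frac{1+2m\cos\omega}{1+2m}\Big)-q(\cos\omega)\Big|\le\eta\|p\|\qquad\text{for }\omega\in2\pi\mathbb Z/N.$$
The coefficients of $q$ are bounded as $m,N\to\infty$. A convergent subsequence gives $r_\eta(p)\le r$. ∎

### B.6 Proof of Corollary 1

Put $J=h^2+h\log L+\log(1/\eta)$. We may assume $J\le L$, since otherwise the bound is trivial.

Let $\Pi(t)=\det(M(t)-I)$, and suppose first that $\Pi\not\equiv0$. We have
$$\Pi\sum_{k<L}M^k=\operatorname{adj}(M-I)\,(M^L-I).$$
Diagonalizing as in (F1), we see that $\Pi p$ is a limit of polynomials $q_0+\sum_{j=1}^hq_j(t)(1+w_jt)^L$ with all $\deg q_j\le h$. By (F3), $\Pi p\in\mathcal P_{L+h,(h+1)^2}$.

To divide by $\Pi$, we find an ellipse on which it is not too small. Let $\psi(z)=(|z-1|+|z+1|)/2$. For each root $z_j$ of $\Pi$,
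$$|z-z_j|\ge|\psi(z)-\psi(z_j)|,\qquad\max_{t\in[-1,1]}|t-z_j|\le2\psi(z_j).$$
Take $\epsilon=\sqrt{J/L}\le1$. The interval $[\cosh\epsilon,\cosh2\epsilon]$ lies in $[1,4]$ and has length at least $\epsilon^2$. The average over $\sigma$ in this interval of $\log\big(|\sigma-\psi(z_j)|/(2\psi(z_j))\big)$ is therefore at least $\log(c\epsilon^2)$.

Summing over the roots, we find $\epsilon'\in[\epsilon,2\epsilon]$ such that $|\Pi|\ge(c\epsilon^2)^h\|\Pi\|$ on $\mathcal E_{\epsilon'}$. Theorem 1 for $\Pi p$ and the maximum principle give
$$\log\frac{\max_{\mathcal E_\epsilon}|p|}{\|p\|}\le C\big(h\sqrt L\,\epsilon+L\epsilon^2+h\log(2/\epsilon)\big)\le CJ.$$
This estimate extends to $\Pi\equiv0$ by perturbing $M_0$ with a multiple of $I$. Akhiezer's theorem now gives $r_\eta(p)\le CJ/\epsilon=C\sqrt{LJ}$. ∎

### B.7 Proof of Theorem 4

The matrix $B=A/(2\sqrt{D-1})$ is an affine function of $\tilde A$, and $By=\lambda y$. Write all filters in terms of $B$. By (F2), they still belong to $\mathcal P_{L,h}$.

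By the girth assumption, every polynomial of degree at most $L$ satisfies $\sum_wp(B)_{vw}^2=\int p^2\,d\mu$ at each node $v$. Here $\mu$ is the Kesten–McKay law scaled to $[-1,1]$. Its density is bounded, and is continuous and positive in the interior (McKay, 1981).

Counting the edges between the classes shows that the classes have equal size. Since the graph is regular, the encoder's bias adds the same vector at every node. The final hidden vector at a node is therefore Gaussian, with a common covariance and a mean that depends only on its class. The optimal readout is thus a linear threshold.

After centering, a linear score has mean $\sqrt s\,y_vp(\lambda)$ and variance $\int p^2\,d\mu$, for a scalar GPCN filter $p$. The supremum of the accuracy is $\Phi(\sqrt{sG})$, where
$$G=\sup_{p\ne0}\frac{p(\lambda)^2}{\int p^2\,d\mu}.$$

Suppose $|\lambda|<1$. Lemma 3, rescaled to a small interval around $\lambda$, gives $G\le C\min\{h,L\}$. For the matching lower bound, take the polynomial $q$ from the proof of Theorem 3 with $b=1$, $\cos\theta_0=\lambda$ and $m=\min\{h,L\}$, and use $d\mu\le C\,d\theta$.

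For untied weights, Appendix A shows that the supremum ranges over all polynomials of degree at most $L$. By (F3), these are the tied filters of width $L+1$, so $G\asymp L$.

If $|\lambda|>1$, take $p(t)=\big((1+t\operatorname{sign}\lambda)/2\big)^L$. It is a limit of width-one filters and is bounded by one on the support of $\mu$. This proves (b). ∎

Finally, we prove the bound for general encoders stated after Theorem 4. Write the score as $\sum_jp_j(B)g_j(x)$, and put
$$g_t=\sum_jp_j(t)g_j,\qquad p(t)=\tfrac12\big(\mathbb E_+g_t-\mathbb E_-g_t\big),$$
where $\mathbb E_\pm$ denote the two class-conditional expectations. Then $p$ is a GPCN filter, and the half-gap between the class means is $p(\lambda)$. The average variance is $\frac12\int(\operatorname{Var}_+g_t+\operatorname{Var}_-g_t)\,d\mu(t)$.

The $\chi^2$ divergence between the two feature laws is $e^{4s}-1$. Cauchy–Schwarz gives $\operatorname{Var}_\pm g_t\ge4p(t)^2/(e^{4s}-1)$, and the bound follows from the definition of $G$. ∎
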